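\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Ass}[Thm]{Assumptions}

\newcommand{\R}{\mathbb R}
\newcommand{\Pot}{\mathbb V}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathbb B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\Hcl}{H_{\mathrm{cl}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ran}{ran}

\title{Sharp conditions for the convergence of particle positions under high-gain feedback with finitely many unactuated modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

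\begin{document}
\maketitle

\begin{abstract}
The instantaneous rolling horizon feedback of Happ, Jacob and Totzeck makes particle positions converge if the control operator is surjective. We ask how far surjectivity can be relaxed if bounded trajectories are still to converge to some equilibrium. We assume Lipschitz forces, coercive damping and a large gain. Corank one always suffices. Corank two does not: in the atomless mean-field Cucker--Smale model, every smooth non-convex potential with bounded derivatives of order at least two admits, at each large gain, a target and a control operator of corank two for which an open set of trajectories oscillates forever. For potentials analytic in a strip and control operators that are orthogonal projections of finite corank, we find an exact threshold. A nondecreasing bound $O(a_k)$ on the $L^k$ norms of the unactuated modes guarantees convergence if and only if $\sum_k 1/(ka_k)=\infty$. The Kuramoto potential shows necessity. These results hold in continuous time and for small time steps.
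\end{abstract}

\section{Introduction}

Feedback laws for large groups of particles are often analyzed through an energy balance. Such a balance shows that the motion slows down, but not that the particles settle anywhere. Happ, Jacob and Totzeck \cite{HJT} derived a feedback for Cucker--Smale type systems \cite{CS} by instantaneous rolling horizon control and showed that the closed loop is port-Hamiltonian. They proved that velocities and forces tend to zero under coercive damping. They also proved that the positions tend to the target $\hat X$ if the control operator $\cB$ is surjective and the gain is large. Their subsequent work \cite{HJT2} studies rates for systems that are fully actuated or driven by an external agent.

Convergence to the target requires surjectivity in general, since for a vanishing potential every point of $\hat X+\ker\cB^*$ is an equilibrium. The remaining question is whether the positions converge at all. Mass can escape to infinity in such models \cite{DHJT}, so we ask this for bounded trajectories.

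For gradient-like systems, convergence classically follows either from a one-dimensional degeneracy \cite{HR} or from analyticity, through the \L ojasiewicz inequality \cite{AMA,HJ}. See \cite{CJS} for mean-field equations with diffusion. The classical counterexamples use specially designed, non-analytic nonlinearities \cite{PdM,JP}. Closest to our negative results, Park and Pego \cite{PP} found non-convergent solutions of a nonlocal gradient flow with a cubic nonlinearity. Their examples are unstable under perturbation of the initial data. In our examples the potential is prescribed and may be analytic, and non-convergence occurs on an open set of initial states.

We call $\dim\ker\cB^*$ the \emph{corank} and the elements of $\ker\cB^*$ the \emph{unactuated modes}. For Lipschitz forces, coercive damping and large gain, we prove the following.
\begin{itemize}
\item For corank one, every bounded trajectory converges (Theorem~\ref{thm:one}).
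\item For corank two, this fails in the atomless mean-field model for \emph{every} smooth non-convex potential with bounded derivatives of order at least two (Theorem~\ref{thm:nonconvex}).
\item Let the potential be analytic in a strip, and let $\cB$ be an orthogonal projection of finite corank that actuates the center of mass. A nondecreasing bound $\norm{\varphi}_{L^k}=O(a_k)$ on the unactuated modes guarantees convergence of bounded trajectories exactly when $\sum 1/(ka_k)=\infty$ (Theorem~\ref{thm:sharp}). Thus doubly exponential tails suffice, but Gaussian tails do not.
\end{itemize}
The operators and targets in these counterexamples depend on the gain. For the Kuramoto potential we also give a single operator and target that defeat all large gains (Theorem~\ref{thm:allgains}). We do not treat infinite corank.

The main idea is that the closed loop descends a reduced potential on $\ker\cB^*$, which can be prescribed through the joint distribution of the target and the modes. The tails of the modes determine its Denjoy--Carleman class, and the threshold above is that of quasi-analyticity.

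Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:reduction} introduces the reduced potential. Section~\ref{sec:asym} gives abstract criteria for convergence and oscillation, which Section~\ref{sec:CS} applies to the Cucker--Smale model. The two longer proofs are in the appendices.

\section{Closed-loop systems with finitely many unactuated modes}\label{sec:setting}

\subsection{Running example}

\begin{Ex}[Mean-field Cucker--Smale model]\label{ex:CS}
Let $\mu_0$ be a compactly supported probability measure on $\R^d\times\R^d$ and let $E=L^2(\mu_0;\R^d)$. Positions and velocities satisfy $\dot X=V$ and $\dot V=-\Psi(X)V-\nabla\Pot(X)+\cB u$, where
\begin{align*}
(\Psi(X)V)(\omega)&=\int\psi(|X(\omega)-X(\omega')|)\,(V(\omega)-V(\omega'))\dd\mu_0(\omega'),\\
\Pot(X)&=\frac12\iint\cV(X(\omega)-X(\omega'))\dd\mu_0(\omega)\dd\mu_0(\omega').
\end{align*}
We assume that $\psi$ is continuous and bounded with $\psi\ge\underline\psi>0$. The potential $\cV\in C^1(\R^d)$ is even and bounded from below, and $\nabla\cV$ is Lipschitz with constant $L$. Then $\nabla\Pot$ is $2L$-Lipschitz and $\langle V,\Psi(X)V\rangle\ge\underline\psi\norm{V-\overline V}^2$, where the bar denotes the mean. The \emph{Kuramoto potential} is $\cV(x)=1-\cos x$, with $d=L=1$.
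\end{Ex}

\subsection{Abstract framework}

Let $E,U$ be real Hilbert spaces, $\cB\in\mathcal L(U;E)$ and $\hat X\in E$. Fix $\Delta t,c_2,c_3>0$ with $c_2\norm{\cB\cB^*}<1$, and put $c_1=c_2/\Delta t$. We define
\begin{gather*}
T=I-c_2\cB\cB^*,\qquad D(X)=\Psi(X)+c_1T^{-1}\cB\cB^*,\qquad G=c_3T^{-1}\cB\cB^*,\\
W(X)=\Pot(X)+\tfrac12\langle X-\hat X,G(X-\hat X)\rangle,\qquad
\Hcl(X,V)=\tfrac12\langle V,T^{-1}V\rangle+W(X).
\end{gather*}
The closed loop of \cite[Corollary 4.6(i)]{HJT} and its discrete time version are
\begin{align}
\dot X&=V,& T^{-1}\dot V&=-D(X)V-\nabla W(X),\label{eq:ct}\\
X^{l+1}&=X^l+\Delta t\,V^{l+1},& T^{-1}(V^{l+1}-V^l)&=-\Delta t\,\big(D(X^l)V^l+\nabla W(X^l)\big).\label{eq:dt}
\end{align}

\begin{Ass}\label{ass}
The following conditions are in force throughout.
\begin{enumerate}
\item $\Pot\in C^1(E)$ is bounded from below, and $\nabla\Pot$ is Lipschitz with constant $L_\Pot$.
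\item The operators $\Psi(X)$ are self-adjoint, positive semidefinite and uniformly bounded. There is $\nu>0$ with $D(X)\ge\nu I$ for all $X$.
\item $\cB$ has closed range and finite corank $m$.
\item There is a \emph{gain} $g>L_\Pot$ such that $G\ge gI$ on $\ran\cB$.
\item In discrete time, $\Delta t\sup_X\norm{\Psi(X)}\le1$ and $2\Delta t\operatorname{Lip}(\nabla W)\le\nu$.
\end{enumerate}
\end{Ass}

Condition 4 holds for all large $c_3$. For fixed $c_2,c_3$, condition 5 holds for all small $\Delta t$.

A \emph{trajectory} is a $C^1$ solution of \eqref{eq:ct} on $[0,\infty)$ or a solution of \eqref{eq:dt}. In continuous time, $(X^l,V^l)$ denotes the state at time $l\in\mathbb N_0$. Like the convergence theorems of \cite{HJT}, our results concern every trajectory that exists. Existence and uniqueness for all initial states hold in discrete time. They also hold in continuous time if $\Psi$ is constant, for instance for constant $\psi$, because \eqref{eq:ct} is then globally Lipschitz.

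\begin{Rem}\label{rem:ff}
The second feedback in \cite[Corollary 4.6]{HJT} assumes $\nabla\Pot(\hat X)\in\ran\cB$ and subtracts this vector from $\nabla W$. Since $\ran G=\ran\cB$, this amounts to a shift of the target, so that feedback is covered as well.
\end{Rem}

\begin{Def}
The closed loop \emph{oscillates} if there are a nonempty open set $\cO\subseteq E\times E$ and a nondegenerate arc of critical points of $W$ with the following property: every trajectory starting in $\cO$ is bounded, and the cluster set of its positions is this arc.
\end{Def}

\section{Reduction to the unactuated modes}\label{sec:reduction}

Let $\phi=(\phi_1,\dots,\phi_m)$ be a basis of $\ker\cB^*$, and let $\Pi$ be the orthogonal projection onto this space. For $s\in\R^m$ set
\[
Y_s=\hat X+s\cdot\phi,\qquad W_s(X)=\Pot(X)+\tfrac12\langle X-Y_s,(G+g\Pi)(X-Y_s)\rangle .
\]
Since $G+g\Pi\ge gI$ and $g>L_\Pot$, the function $W_s$ is strongly convex with Lipschitz gradient, uniformly in $s$. Its minimizer $Z(s)$ is therefore Lipschitz in $s$. The \emph{reduced potential} $w(s)=\min W_s$ is $C^1$, with
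\begin{equation}\label{eq:gradw}
\partial_jw(s)=g\langle\phi_j,Y_s-Z(s)\rangle=\langle\phi_j,\nabla\Pot(Z(s))\rangle .
\end{equation}
We define $s(X)\in\R^m$ by $\Pi(X-\hat X)=s(X)\cdot\phi$. Along a trajectory we write
\[
s^l=s(X^l),\qquad H_l=\Hcl(X^l,V^l),\qquad q_l=\norm{V^l}+\norm{\nabla W(X^l)} .
\]

\begin{Lemma}\label{lem:descent}
There are $c,C>0$ such that every trajectory satisfies
\begin{gather}
H_{l+1}\le H_l-cq_l^2,\qquad \norm{X^{l+1}-X^l}\le Cq_l,\label{eq:D1}\\
cq_l^2\le H_l-w(s^l)\le Cq_l^2,\qquad |\nabla w(s^l)|+\norm{X^l-Z(s^l)}\le Cq_l.\label{eq:D2}
\end{gather}
In continuous time, moreover, $\norm{X_t-X^l}+\norm{V_t}\le Cq_l$ for $t\in[l,l+1]$.
\end{Lemma}

\begin{proof}
For $s=s(X)$ we have $X-Y_s\perp\ker\cB^*$. Hence $W(X)=W_s(X)$ and $\nabla W(X)=\nabla W_s(X)$. By strong convexity and the Lipschitz bound, the quantities
\[
W(X)-w(s),\qquad \norm{\nabla W(X)}^2,\qquad \norm{X-Z(s)}^2
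\]
are comparable. Moreover, \eqref{eq:gradw} gives $\partial_jw(s)=g\langle\phi_j,X-Z(s)\rangle$. This proves \eqref{eq:D2}.

In continuous time, Gronwall's inequality for $\norm{V_t}+\norm{\nabla W(X_t)}$ gives the last assertion. Integrating \eqref{eq:ct} yields
\[
\norm{T^{-1}V^l-t\nabla W(X^l)}\le C\norm{V_{l+t}}+C\int_l^{l+1}\norm{V_\tau}\dd\tau,\qquad 0\le t\le1 .
\]
We square and integrate in $t$ to obtain $q_l^2\le C\int_l^{l+1}\norm{V_\tau}^2\dd\tau$. The energy balance $\frac{\mathrm d}{\mathrm dt}\Hcl\le-\nu\norm V^2$ now gives \eqref{eq:D1}.

In discrete time, the identity $c_1\Delta t=c_2$ shows that
\[
S:=T^{-1}-\Delta t\,D(X^l)=I-\Delta t\,\Psi(X^l)\ge0 .
\]
We pair the update $T^{-1}V^{l+1}=SV^l-\Delta t\nabla W(X^l)$ with $V^{l+1}$ and find
\begin{align*}
\langle V^{l+1},T^{-1}V^{l+1}\rangle\le{}&\tfrac12\langle V^l,SV^l\rangle+\tfrac12\langle V^{l+1},SV^{l+1}\rangle\\
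&+W(X^l)-W(X^{l+1})+\tfrac12\operatorname{Lip}(\nabla W)(\Delta t)^2\norm{V^{l+1}}^2 .
\end{align*}
Thus $H_{l+1}\le H_l-\frac14\nu\Delta t\,(\norm{V^l}^2+\norm{V^{l+1}}^2)$. By the update formula, $\norm{V^l}+\norm{V^{l+1}}$ is comparable to $q_l$, and \eqref{eq:D1} follows.
\end{proof}

Since $\Hcl$ is bounded from below, $H_l$ decreases to a limit $H_\infty$ and $q_l\to0$. Every cluster point of $(s^l)$ is therefore a critical point of $w$ with value $H_\infty$. The trajectory converges if and only if $(s^l)$ does, and its limit is then an equilibrium.

\section{Asymptotic behavior of the positions}\label{sec:asym}

The two positive results use the standard length estimate of \L ojasiewicz; compare \cite{AMA,HJ}. Put $h_l=H_l-H_\infty$ and fix $\theta\in[\frac12,1)$. By \eqref{eq:D1} and concavity,
\begin{equation}\label{eq:length}
h_l^\theta\le Cq_l\quad\Longrightarrow\quad q_l\le C'\big(h_l^{1-\theta}-h_{l+1}^{1-\theta}\big).
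\end{equation}
This includes the case $h_l=0$, in which $q_l=0$. The right-hand sides are nonnegative and summable.

\begin{Thm}[Corank one]\label{thm:one}
Let Assumptions~\ref{ass} hold with $m=1$. Then every trajectory either converges to an equilibrium or satisfies $\norm{X^l}\to\infty$.
\end{Thm}

\begin{proof}
It suffices to show that $s^l$ converges in $[-\infty,\infty]$. Otherwise, choose a nondegenerate compact interval $\mathcal I$ strictly between $\liminf s^l$ and $\limsup s^l$. Since $s^{l+1}-s^l\to0$, every point of $\mathcal I$ is a cluster point, so $w=H_\infty$ on $\mathcal I$. For $s^l\in\mathcal I$, \eqref{eq:D2} gives $h_l\le Cq_l^2$. By \eqref{eq:length},
\[
\sum_{l:\,s^l\in\mathcal I}|s^{l+1}-s^l|<\infty .
\]
This is impossible, because the sequence crosses $\mathcal I$ infinitely often with steps tending to zero.
\end{proof}

\begin{Prop}\label{prop:Loj}
Suppose that every $s^*\in\R^m$ has a neighborhood on which
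\begin{equation}\label{eq:Loj}
|w(s)-w(s^*)|^\theta\le C|\nabla w(s)|
\end{equation}
for some $C>0$ and $\theta\in[\frac12,1)$. Then every bounded trajectory has finite length and converges.
\end{Prop}

\begin{proof}
Cover the compact cluster set of $(s^l)$ by finitely many such neighborhoods, centered at cluster points, and take the largest exponent. For large $l$ we get $|w(s^l)-H_\infty|^\theta\le Cq_l$, and hence $h_l^\theta\le Cq_l$ by \eqref{eq:D2}. Now \eqref{eq:length} gives $\sum q_l<\infty$.
\end{proof}

We next describe reduced potentials that force oscillation. They are variants of the winding valley in \cite{PdM}, shaped so that the inequalities of Lemma~\ref{lem:descent} alone keep a trajectory in the valley.

\begin{Def}
A \emph{profile} is a function $0\le\beta\in C^\infty(\R)$ supported in $[0,1]$ with $\beta'>0$ on some interval $(0,\delta_0)$. For $s\in\R^2$ we put $w_\beta(s)=0$ if $s_1\le0$, and otherwise
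\[
w_\beta(s)=\beta(s_1)^2+\beta(s_1)\,\xi(s)^2,\qquad \xi(s)=2\sin s_2-\sin(\log s_1).
\]
\end{Def}

The function $w_\beta$ is a linear combination of $\beta(s_1)^2$ and the functions $\beta(s_1)s_1^{\mathrm ij}e^{\mathrm ij's_2}$ with integers $|j|,|j'|\le2$. Taylor's formula gives $|\beta^{(k-r)}(t)|\le\frac{t^r}{r!}\sup_{[0,t]}|\beta^{(k)}|$, and we have $|\partial_t^rt^{\mathrm ij}|\le(r+1)!\,t^{-r}$. By the Leibniz rule,
\begin{equation}\label{eq:leibniz}
\big|\partial_t^k\big(\beta(t)t^{\mathrm ij}\big)\big|\le3^k\sup_{[0,t]}|\beta^{(k)}| .
\end{equation}
In particular, $w_\beta$ is smooth.

\begin{Prop}\label{prop:valley}
Let $m=2$. Suppose that $w=\mathfrak m\circ w_\beta$ on $[-2,2]^2$ for a profile $\beta$ and an increasing bi-Lipschitz map $\mathfrak m\colon\R\to\R$. Then the closed loop oscillates along the arc $\{Z(0,t):|t|\le\pi/6\}$, and $(Z(0),0)$ lies in the closure of $\cO$.
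\end{Prop}

\begin{proof}
Put $\cE=\mathfrak m^{-1}\circ\Hcl$. On $(-2,2)^2$ the norms $|\nabla w|$ and $|\nabla w_\beta|$ are comparable. Hence, as long as $s^l$ lies in this square, Lemma~\ref{lem:descent} holds with $\cE$ and $w_\beta$ in place of $\Hcl$ and $w$.

Integrating $(\beta'^2)'=2\beta'\beta''$ gives $\beta'(t)^2\le2\beta(t)\sup_{[0,t]}|\beta''|$ for $0<t<\delta_0$. Thus
\begin{equation}\label{eq:flat}
\beta'(t)=o\big(\beta(t)^{1/2}\big),\qquad \beta(t)=o(t)\qquad\text{as }t\downarrow0 .
\end{equation}
For small $\delta>0$ we define, with $s=s(X)$, the open set
\[
\cO=\big\{(X,V):0<s_1<\delta,\ |s_2|<1,\ \cE(X,V)<\min\{2\beta(s_1)^2,\beta(\delta)^2\}\big\}.
\]

\emph{The set is nonempty.} Let $s=(e^{-\pi j},0)$, so that $\xi(s)=0$. The point $X=Z(s)+\Pi(Y_s-Z(s))$ satisfies $s(X)=s$. By \eqref{eq:gradw},
\[
\norm{X-Z(s)}\le C|\nabla w(s)|\le C\beta(s_1)\beta'(s_1).
\]
Hence $\cE(X,0)=(1+o(1))\beta(s_1)^2$ as $j\to\infty$. These states belong to $\cO$ for large $j$ and tend to $(Z(0),0)$.

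\emph{The set is invariant.} Let $(X^l,V^l)\in\cO$, and write $b=\beta(s^l_1)$ and $b_+=\beta(s_1^{l+1})$. In this step, $o(\cdot)$ refers to $\delta\to0$. From \eqref{eq:D2} we get
\[
q_l\le Cb,\qquad \xi(s^l)^2<b .
\]
Thus $|s^{l+1}-s^l|\le Cb$ and $|s_2^l|\le\pi/6+o(1)$. It follows that $s_1^{l+1}\in(s_1^l/2,2s_1^l)$ and $|s_2^{l+1}|<1$. Between $s_1^l$ and $s_1^{l+1}$ we have $\beta=(1+o(1))b$, so \eqref{eq:flat} gives
\begin{equation}\label{eq:bb}
|b_+^2-b^2|\le o(b^{3/2})\,q_l .
\end{equation}

If $\cE_l\le\frac32b^2$, then $\cE_{l+1}<2b_+^2$ at once. Otherwise $\cE_l-w_\beta(s^l)>b^2/4$ or $\xi(s^l)^2>b/4$. In the first case $q_l\ge cb$. In the second case
\[
Cq_l\ge|\partial_2w_\beta(s^l)|=4b\,|\xi(s^l)|\cos s_2^l\ge b^{3/2}.
\]
In both cases \eqref{eq:D1} and \eqref{eq:bb} yield $\cE_{l+1}<2b^2-cb^{3/2}q_l\le2b_+^2$. Finally, $b_+^2\le\cE_{l+1}<\beta(\delta)^2$ implies $s_1^{l+1}<\delta$. Hence $(X^{l+1},V^{l+1})\in\cO$.

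\emph{The trajectory oscillates.} The function $w_\beta$ has no critical point in $(0,\delta]\times[-1,1]$. Indeed, $\partial_2w_\beta=0$ forces $\xi=0$ there, and then $\partial_1w_\beta=2\beta\beta'>0$. Therefore $s_1^l\to0$ and $\xi(s^l)\to0$.

The sequence $\log s_1^l$ tends to $-\infty$ with increments $O(\beta(s_1^l)/s_1^l)\to0$. So $2\sin s_2^l$ has cluster set $[-1,1]$, and $(s^l)$ has cluster set $\{0\}\times[-\pi/6,\pi/6]$. By \eqref{eq:D2}, the positions are bounded and cluster exactly at the points $Z(0,t)$ with $|t|\le\pi/6$. Passing to the limit gives $\nabla W(Z(0,t))=0$ and $s(Z(0,t))=(0,t)$, so these are distinct critical points.
\end{proof}

\begin{Rem}
In this situation $\nabla\Pot(Z(0))=G(\hat X-Z(0))\in\ran\cB$. The same closed loop is therefore produced by the feedback of Remark~\ref{rem:ff} with target $Z(0)$. The state $(Z(0),0)$ is a local minimizer of $\Hcl$, because $\Hcl\ge w(s)\ge w(0)$ nearby. It is nevertheless Lyapunov unstable.
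\end{Rem}

\section{Application to the Cucker--Smale model}\label{sec:CS}

We return to Example~\ref{ex:CS}. An \emph{admissible projection} is an orthogonal projection $\cB$ on $U=E$ of finite corank whose range contains the constant functions. For such an operator,
\[
D(X)\ge\min\{\underline\psi,c_1\}I,\qquad G=g\cB\quad\text{with}\quad g=\frac{c_3}{1-c_2}.
\]
So conditions 1--4 of Assumptions~\ref{ass} hold if $g>2L$. The theorems below hold for every $\psi$ as in Example~\ref{ex:CS} and all parameters with the stated gain, subject to condition 5 in discrete time.

The reduced potential is now $w(s)=\cM(\hat X+s\cdot\phi)$, where
\[
\cM(Y)=\min_X\Big\{\Pot(X)+\frac g2\norm{X-Y}^2\Big\}
\]
is the Moreau envelope of $\Pot$. The minimizer $\mathcal J(Y)$ is the unique solution of
\begin{equation}\label{eq:prox}
X+g^{-1}\nabla\Pot(X)=Y .
\end{equation}
The map $\mathcal J$ is Lipschitz and $\nabla\cM=\nabla\Pot\circ\mathcal J$.

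\begin{Lemma}\label{lem:operator}
Let $\hat X,\phi_1,\phi_2\in E$ satisfy $\cM(\hat X+s\cdot\phi)=\mathfrak m(w_\beta(s))$ on $[-2,2]^2$, with $\mathfrak m,\beta$ as in Proposition~\ref{prop:valley}. Then the orthogonal projection with kernel $\operatorname{span}\{\phi_1-\overline{\phi_1},\phi_2-\overline{\phi_2}\}$ is admissible of corank two, and its closed loop with target $\hat X$ oscillates.
\end{Lemma}

\begin{proof}
Adding a constant to $Y$ does not change $\cM(Y)$, so we may center the $\phi_j$. The centered functions are linearly independent, since no directional derivative of $w_\beta$ vanishes on the whole square. Proposition~\ref{prop:valley} applies.
\end{proof}

If $\mu_0$ has no atoms, every probability law on a Euclidean space is the law of a function on $(\R^{2d},\mu_0)$. It then suffices to construct the joint law of $(\hat X,\phi)$. For a non-convex potential, this law can produce any smooth reduced potential, up to scaling.

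\begin{Thm}[Corank two]\label{thm:nonconvex}
In Example~\ref{ex:CS}, let $\mu_0$ be atomless. Let $\cV$ be smooth and not convex, with bounded derivatives of every order at least two, and let $g>2L$. Then for each $F\in C^\infty(\R^2)$ there are $\hat X,\phi_1,\phi_2\in E$ and $\tau>0$ with
\[
\cM(\hat X+s\cdot\phi)=\tau F(s)+\mathrm{const},\qquad s\in[-2,2]^2 .
\]
In particular, the closed loop oscillates for some target and some admissible projection of corank two.
\end{Thm}

\begin{proof}[Proof outline]
The laws of $\hat X+s\cdot\phi$ are Radon projections of the joint law of $(\hat X,\phi)$. The Fourier slice theorem lets us perturb them separately for each $s$, which leaves one scalar equation per point. Appendix~\ref{app:A} contains the full proof.
\end{proof}

\begin{Rem}
Non-convexity cannot be omitted. If $\cV$ is convex and $\psi$ is constant, then every bounded solution of \eqref{eq:ct} converges, by the following standard argument. By \eqref{eq:D2}, the positions have a cluster point $X^*$, and $\nabla W(X^*)=0$. As $W$ is convex and $D$ is constant, the derivative of
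\[
\langle T^{-1}V,X-X^*\rangle+\tfrac12\langle X-X^*,D(X-X^*)\rangle
\]
is at most the integrable function $\langle V,T^{-1}V\rangle$. So this bounded expression has a limit, which must be zero. Hence $X_t\to X^*$.
\end{Rem}

We call $\cV$ \emph{analytic in a strip} if $D^2\cV$ extends to a bounded holomorphic function on $\{z\in\mathbb C^d:|\operatorname{Im}z|<r_0\}$ for some $r_0>0$. Examples are the Kuramoto potential and finite sums of Gaussians. For such potentials the tails of the unactuated modes are decisive.

\begin{Thm}[The threshold for analytic potentials]\label{thm:sharp}
Consider Example~\ref{ex:CS} and a sequence $1\le a_1\le a_2\le\cdots$.
\begin{enumerate}
\item[(i)] Suppose that $\sum_k1/(ka_k)=\infty$. Let $\cV$ be analytic in a strip and $g>2L$. Let $\cB$ be an admissible projection such that
\begin{equation}\label{eq:moments}
\norm{\varphi}_{L^k(\mu_0)}=O(a_k)\quad\text{as }k\to\infty,\quad\text{for every }\varphi\in\ker\cB^* .
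\end{equation}
Then, for every target, every bounded trajectory has finite length and converges.
\item[(ii)] Suppose that $\sum_k1/(ka_k)<\infty$. Let $\mu_0$ be atomless, let $\cV$ be the Kuramoto potential and let $g>2$. Then the closed loop oscillates for some bounded target and some admissible projection of corank two that satisfies \eqref{eq:moments}.
\end{enumerate}
\end{Thm}

\begin{proof}[Proof outline]
For (i), we bound the derivatives of $w$ of order $k$ by $C^kk!\,\norm\phi_{L^{4k}}^k$, so that $w$ is quasi-analytic. For (ii), we arrange that \eqref{eq:prox} becomes Kepler's equation. Its solution contains every harmonic $n$, with an exponentially small coefficient. A frequency $N$ of $w$ can thus be produced by particles with $\phi=N/n$ instead of $\phi=N$, which permits very light tails. Appendix~\ref{app:B} contains the full proof.
\end{proof}

For example, $a_k=\log(k+2)$, which corresponds to doubly exponential tails, falls under (i). The choices $a_k=\log^{1+\epsilon}(k+2)$ with $\epsilon>0$ and $a_k=\sqrt k$ fall under (ii).

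We close by showing that increasing the gain is not a general remedy. For $d=1$, a \emph{ring} of type $(p,n,\alpha)\in\R^2\times\mathbb N\times\R$ is a set of particles on which $\phi=p$ and $\hat X$ has conditional density $(1+\cos(ny-\alpha))/2\pi$ on $[0,2\pi]$. On a ring, $\hat X+s\cdot\phi$ has, modulo $2\pi$, the density
\begin{equation}\label{eq:ring}
\frac{1+\cos(ny-\vartheta)}{2\pi},\qquad\vartheta=\alpha+np\cdot s .
\end{equation}
When working with rings, we extend $w_\beta$ periodically from $[-\pi,\pi]^2$.

\begin{Thm}[One operator for all large gains]\label{thm:allgains}
In Example~\ref{ex:CS}, let $\mu_0$ be atomless and let $\cV$ be the Kuramoto potential. There are $g_0>2$, a bounded target and an admissible projection of corank two such that the closed loop oscillates for every $g\ge g_0$.
\end{Thm}

\begin{proof}
Fix a profile $\beta$ and write $f=\frac12-\kappa w_\beta=\sum_{N\in\mathbb Z^2}f_Ne^{\mathrm iN\cdot s}$. Choose $\kappa>0$ so small that $f\ge\frac14$ and $\sum|f_N|\le1$. For each $N$ take a ring of type $(N,1,\arg f_N)$ and mass $|f_N|$. On the remaining particles let $\phi=0$ and let $\hat X$ be uniform on $[0,2\pi]$. Since $f$ is smooth, $\phi_1,\phi_2\in E$. By \eqref{eq:ring}, the law of $\hat X+s\cdot\phi$ modulo $2\pi$ is $\rho_{f(s)}$, where $\rho_t=(1+t\cos y)\dd y/2\pi$.

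By \eqref{eq:prox}, $\mathcal J(Y)=Y+\eta(Y)$ for a continuous $2\pi$-periodic function $\eta$ with $|\eta|\le1/g$. Hence $\cM(\hat X+s\cdot\phi)=m_g(f(s))$, where $m_g(t)$ is the infimum, over all such $\eta$, of
\[
\frac12-\frac12\Big|\int e^{\mathrm i(y+\eta(y))}\dd\rho_t\Big|^2+\frac g2\int\eta^2\dd\rho_t .
\]
The $t$-derivative of this expression is $-t/4+O(1/g)$, uniformly in $\eta$. For $t\in[\frac14,\frac12]$ and $g\ge g_0$, it lies in $[-1,-\frac1{32}]$. The difference quotients of $m_g$ obey the same bounds, and Lemma~\ref{lem:operator} applies.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:A}

\textbf{Dependence on the law.}
Let $\jmath_0$ be the inverse of $x\mapsto x+\nabla\cV(x)/g$, so that $\jmath_0(0)=0$, and put
\[
\Phi(y)=\cV(\jmath_0(y))+\tfrac g2|\jmath_0(y)-y|^2 .
\]
Let $\mathfrak M$ be the Banach space of signed measures on $\R^d$ with norm $\int(1+|y|^2)\dd|\rho|$. For $\eta\in C_b(\R^d;\R^d)$ and $\jmath=\jmath_0+\eta$, consider the equation
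\[
g\eta(y)+\int\big[\nabla\cV(\jmath(y)-\jmath(y'))-\nabla\cV(\jmath_0(y))\big]\dd\rho(y')=0 .
\]
The integrand is $O(1+|y'|)$ uniformly in $y$, and all its derivatives in $\eta$ are bounded. So the left-hand side is a smooth map $C_b\times\mathfrak M\to C_b$. It vanishes at $(0,\delta_0)$, where its $\eta$-derivative differs from $gI$ by at most $2L<g$. The implicit function theorem gives a smooth solution $\eta(\rho)$ for $\rho$ near the Dirac measure $\delta_0$. With this $\eta$, the function
\[
M(\rho)=\frac12\iint\cV(\jmath(y)-\jmath(y'))\dd\rho(y)\dd\rho(y')+\frac g2\int|\jmath(y)-y|^2\dd\rho(y)
\]
is smooth near $\delta_0$. If $Y$ has law $\rho$, then $\jmath\circ Y$ solves \eqref{eq:prox}, so $\cM(Y)=M(\rho)$. For $\rho=\delta_0$ and arbitrary $\eta$, the displayed expression equals $\frac12\cV(0)+\frac g2|\eta(0)|^2$, which is stationary at $\eta=0$. Therefore
\begin{equation}\label{eq:firstvar}
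M'(\delta_0)\sigma=\int\Phi\dd\sigma .
\end{equation}

We have $D^2\Phi=\big((I+D^2\cV/g)^{-1}D^2\cV\big)\circ\jmath_0$. So $\Phi$ has bounded derivatives of every order at least two, and it is not convex. Choose $y_0,v\in\R^d$ such that $\Phi_1(y)=\Phi(y_0+yv)$ is not convex on $\R$. Since $\Phi_1$ is bounded from below and not constant, it is not concave either. Thus $\Phi_1''$ is bounded and takes both signs. In particular, $\Phi_1$ is not a polynomial.

\medskip\noindent
\textbf{Approximate realization.}
Let $Q=[-3,3]^2$. We claim that the convex cone generated by $\pm1$ and the functions $s\mapsto\Phi_1(y+p\cdot s)$, $(y,p)\in\R\times\R^2$, is dense in $C^6(Q)$. The argument is a one-sided version of the differentiation argument in \cite{LLPS}.

If the claim fails, the Hahn--Banach theorem gives a nonzero functional $\ell$ that is nonnegative on the cone, and $\ell(1)=0$. Polynomials are dense and are spanned by powers of linear forms. So there is a least $k\ge1$ with $\ell((p\cdot s)^k)\ne0$ for some $p$. Expanding $\Phi_1(y+tp\cdot s)$ as $t\downarrow0$ gives
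\[
\Phi_1^{(k)}(y)\,\ell((p\cdot s)^k)\ge0\qquad\text{for all }y .
\]
For $k=2$ this is impossible. For odd $k$, replacing $p$ by $-p$ gives $\Phi_1^{(k)}=0$. For even $k\ge4$, the function $\Phi_1^{(k-2)}$ is bounded and convex or concave, hence constant. In the last two cases $\Phi_1$ would be a polynomial. This proves the claim.

Let $\lambda_0=(1+y^2+|p|^2)^{-3}\dd y\dd p$, which has finite second moments, and fix $\delta\in(0,1)$. By the claim and mollification, there is a measure $\lambda_1\ge0$ with density in $C_c^\infty(\R^3)$ such that
\begin{equation}\label{eq:approx}
F_1(s):=\int\Phi_1(y+p\cdot s)\dd(\lambda_0+\lambda_1)\quad\text{satisfies}\quad\norm{F+\gamma-F_1}_{C^6(Q)}<\delta
\end{equation}
for some $\gamma\in\R$. Let $\sigma_s$ be the image of $\lambda_0+\lambda_1$ under $(y,p)\mapsto y+p\cdot s$, and let $A$ be its mass. The part coming from $\lambda_0$ has density
\[
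\tfrac\pi2(1+|s|^2)^{3/2}(1+|s|^2+y^2)^{-2}.
\]
We identify measures on $\R$ with their images under $y\mapsto y_0+yv$. Then $s\mapsto\sigma_s\in\mathfrak M$ is smooth.

\medskip\noindent
\textbf{Exact realization.}
The Fourier transform of the tempered function $\Phi_1$ is not supported in $\{0\}$. Hence there is a real Schwartz function $\chi$ with $\widehat\chi\in C_c^\infty(\R\setminus\{0\})$ and $\int\Phi_1\chi=1$. For a real smooth $f$ supported in $Q$, define a real Schwartz density $\lambda_f$ on $\R\times\R^2$ by
\[
\widehat{\lambda_f}(\zeta_0,\zeta)=\widehat\chi(\zeta_0)\,f(\zeta/\zeta_0).
\]
It has mass zero. Setting $\zeta=\zeta_0s$ shows that its image under $(y,p)\mapsto y+p\cdot s$ is $f(s)\chi$. Applying $(1-\Delta)^3$ to $\widehat{\lambda_f}$ gives
\begin{equation}\label{eq:dom}
|\lambda_f|\le C\norm f_{C^6}\,\lambda_0 ,
\end{equation}
where $C$ depends only on $\chi$.

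For small $|\tau|$, $s\in Q$ and $|t|<2$, the function
\[
\Theta(\tau,s,t)=\tau^{-1}\big[M\big(\delta_0+\tau(\sigma_s+t\chi-A\delta_0)\big)-M(\delta_0)\big]+A\Phi(0)
\]
extends smoothly to $\tau=0$. By \eqref{eq:firstvar}, $\Theta(0,s,t)=F_1(s)+t$. By \eqref{eq:approx} and the implicit function theorem, for small $\tau>0$ the equation $\Theta(\tau,s,t)=F(s)+\gamma$ has a smooth solution $t(s)$ with $\norm t_{C^6(Q)}<2\delta$.

Let $f$ be the product of $t$ with a fixed cutoff that is supported in $Q$ and equals one on $[-2,2]^2$. If $\delta$ was chosen small enough, \eqref{eq:dom} shows that $\lambda=\lambda_0+\lambda_1+\lambda_f$ is nonnegative. On a set of particles of mass $1-\tau A$, put $\hat X=\phi_j=0$. On the remaining particles put $\hat X=y_0+yv$ and $\phi_j=p_jv$, with $(y,p)$ distributed according to $\tau\lambda$.

Then $\hat X+s\cdot\phi$ has law $\delta_0+\tau(\sigma_s+f(s)\chi-A\delta_0)$. Hence $\cM(\hat X+s\cdot\phi)=\tau F(s)+\mathrm{const}$ on $[-2,2]^2$. The last assertion follows from Lemma~\ref{lem:operator} with $F=w_\beta$. \qed

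\section{Proof of Theorem~\ref{thm:sharp}}\label{app:B}

\subsection*{Proof of assertion (i)}

We use the following known result. Its hypotheses make $w$ locally definable in a polynomially bounded o-minimal structure \cite{RSW}, and the gradient inequality holds in such structures \cite{Kur}. See also \cite{BM}, and \cite[Theorem 1.3.8]{Hor} for equivalent forms of the divergence condition.

\begin{Lemma}[Quasi-analytic \L ojasiewicz inequality]\label{lem:QA}
Let $1=M_0\le M_1\le\cdots$ be logarithmically convex with $\sum_{k\ge1}(k!\,M_k)^{-1/k}=\infty$. Suppose that $w$ is smooth near $s^*\in\R^m$ and satisfies $|\partial^\alpha w|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ there for all $\alpha$. Then \eqref{eq:Loj} holds near $s^*$.
\end{Lemma}

The case $m=0$ is immediate from Proposition~\ref{prop:Loj}. Otherwise take $\phi$ orthonormal, write $|\phi|^2=\sum_j|\phi_j|^2$ and put
\[
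M_k=\Big(\int|\phi|^{4k}\dd\mu_0\Big)^{1/4}.
\]
By H\"older's inequality, this sequence is nondecreasing and logarithmically convex. Moreover $(k!M_k)^{1/k}\le Cka_{4k}$, and $\sum1/(ka_{4k})=\infty$ by monotonicity. By Lemma~\ref{lem:QA} and Proposition~\ref{prop:Loj}, it remains to bound the derivatives of $w$ for $s$ in a bounded set.

\medskip\noindent
\textbf{Holomorphic extension.}
By Cauchy's estimates, there are $r>0$ and $L'<g/2$ with $\norm{D^2\cV(z)}\le L'$ for $|\operatorname{Im}z|\le2r$. Put $r_1=r(1-2L'/g)$. For $Y\in E$ and complex $h\in L^\infty$ with $\norm h_\infty\le r_1$, the map
\[
\eta\mapsto h-g^{-1}\big(\nabla\Pot(\mathcal J(Y)+\eta)-\nabla\Pot(\mathcal J(Y))\big)
\]
is a holomorphic contraction of the complex ball $\norm\eta_\infty\le r$. Its fixed point is holomorphic in $h$, and for real $h$ it equals $\mathcal J(Y+h)-\mathcal J(Y)$.

For $R\ge1$ let $Z_R(s)=\mathcal J(\hat X+s\cdot\phi\,\mathbf 1_{|\phi|\le R})$. It follows that $Z_R$ is analytic. For every unit vector $v\in\R^m$, the map $\zeta\mapsto Z_R(s+\zeta v)$ is holomorphic on $|\zeta|<r_1/R$, with $L^2$ norm bounded independently of $R$.

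\medskip\noindent
\textbf{Summation over the truncation level.}
For real $\zeta$ with $|\zeta|<r_1/(2R)$ and every $k\ge0$, the Lipschitz bound for $\mathcal J$ gives
\[
\norm{(Z_{2R}-Z_R)(s+\zeta v)}\le C\norm{\phi\,\mathbf 1_{|\phi|>R}}_{L^2}\le CR^{-2k-1}M_{k+1}^2 .
\]
In a half-disc, the diameter has harmonic measure greater than $\frac12$ at all points within a third of the radius from the center. The two-constants theorem therefore bounds the left-hand side by $CR^{-k-1/2}M_{k+1}$ for complex $|\zeta|\le r_1/(6R)$. By Cauchy's estimate and polarization,
\[
\norm{\partial^\alpha(Z_{2R}-Z_R)(s)}\le C^{k+1}k!\,M_{k+1}R^{-1/2},\qquad|\alpha|=k .
\]
Likewise $\norm{\partial^\alpha Z_1}\le C^{k+1}k!$. Since $Z_R\to Z$, summing over $R=1,2,4,\dots$ shows that $Z$ is smooth with $\norm{\partial^\alpha Z}\le C^{k+1}k!\,M_{k+1}$. The first formula in \eqref{eq:gradw} turns this into the required bound for the derivatives of $w$ of order $k+1$. \qed

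\subsection*{Proof of assertion (ii)}

\textbf{Regularization of the sequence.}
The sequence $\tilde a_k=k\min_{j\le k}a_j/j$ satisfies $\tilde a_{k+1}=\min\{\frac{k+1}k\tilde a_k,a_{k+1}\}$. It is thus nondecreasing with $1\le\tilde a_k\le a_k$. Since $j/a_j\le\sum_{i\le j}1/a_i$,
\[
\sum_k\frac1{k\tilde a_k}\le\sum_k\frac1{k^2}\sum_{i\le k}\frac1{a_i}\le2\sum_i\frac1{ia_i}<\infty .
\]
We may therefore assume that $a_k/k$ is nonincreasing. Using $(n/k)^k\le e^n$, we then have
\begin{equation}\label{eq:reg}
a_n\le a_1n,\qquad a_n^k\le e^na_k^k\qquad(n,k\ge1).
\end{equation}

\medskip\noindent
\textbf{Kepler's equation.}
Put $\varepsilon=1/(2g)<\frac14$, and let $x=K(y)$ solve $x-\varepsilon\sin x=y$. If $\int e^{\mathrm iX}\dd\mu_0=-\frac12$, then $\nabla\Pot(X)=-\frac12\sin X$. Suppose that we can achieve
\begin{equation}\label{eq:order}
\int e^{\mathrm iK(Y_s)}\dd\mu_0=-\tfrac12\qquad\text{for all }s\in\R^2,
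\end{equation}
where $Y_s=\hat X+s\cdot\phi$. Then $K(Y_s)$ solves \eqref{eq:prox}, and hence
\begin{equation}\label{eq:gradK}
\nabla_s\cM(Y_s)=-\frac12\int\phi\,\sin K(Y_s)\dd\mu_0 .
\end{equation}
Both integrals are linear in the law of $(\hat X,\phi)$.

Integration by parts and Bessel's integral give the classical Fourier coefficients \cite[Chapter XVII]{Wat}. For the density \eqref{eq:ring}, the mean of $e^{\mathrm iK(y)}$ is
\[
-\frac\varepsilon2+B_n\cos\vartheta+\mathrm iA_n\sin\vartheta,\qquad A_n=\frac{J_n(n\varepsilon)}{n\varepsilon},\quad B_n=\frac{J_n'(n\varepsilon)}n .
\]
The positive zeros $z_j$ of the Bessel function $J_n$ exceed $n$ and satisfy \cite[Chapter XV]{Wat}
\[
J_n(x)=\frac{(x/2)^n}{n!}\prod_j\Big(1-\frac{x^2}{z_j^2}\Big),\qquad\sum_jz_j^{-2}=\frac1{4(n+1)} .
\]
For $x=n\varepsilon$ we have $x^2/z_j^2\le\frac1{16}$ and $\sum_jx^2/z_j^2\le n/64$. Consequently,
\begin{equation}\label{eq:bessel}
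J_n(n\varepsilon)\ge(\varepsilon/4)^n,\qquad R_n:=\frac{nB_n}{A_n}=\frac{xJ_n'(x)}{J_n(x)}=n-\sum_j\frac{2x^2}{z_j^2-x^2}\in\Big[\frac{5n}6,n\Big].
\end{equation}

\medskip\noindent
\textbf{One frequency.}
A \emph{double ring} of type $(p,n,\alpha)$ and mass $\mu$ consists of two rings of types $(p,n,\alpha)$ and $(-p,n,-\alpha)$, each of mass $\mu/2$. Its contributions to the integral in \eqref{eq:order} and to the right-hand side of \eqref{eq:gradK} are
\[
\mu\Big(-\frac\varepsilon2+B_n\cos\vartheta\Big)\qquad\text{and}\qquad\nabla_s\Big(\frac{\mu A_n}{2n}\cos\vartheta\Big).
\]
Given $N\in\mathbb Z^2$, $n\ge1$, $\alpha\in\R$ and $\gamma\ge0$, put $t=2\gamma/(R_n^{-1}-R_{2n}^{-1})$. By \eqref{eq:bessel}, $0\le t\le5n\gamma$. We form a \emph{block} from two double rings:
\[
\text{type }\Big(\frac Nn,n,\alpha\Big)\text{ with mass }\frac t{B_n},\qquad
\text{type }\Big(\frac N{2n},2n,\alpha+\pi\Big)\text{ with mass }\frac t{B_{2n}} .
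\]
The $s$-dependent contributions to \eqref{eq:order} cancel, so the block contributes $-\varepsilon/2$ times its mass. Its contribution to \eqref{eq:gradK} is $\nabla_s\big(\gamma\cos(N\cdot s+\alpha)\big)$. By \eqref{eq:bessel}, its mass is at most $\gamma\Gamma^n$, where $\Gamma\ge1$ depends only on $g$.

\medskip\noindent
\textbf{Choice of the profile.}
Put $\Lambda=12e\Gamma$ and $l_j=\min\{l_0,\Lambda/(ja_j)\}$ for $j\ge1$. Since $\sum1/(ja_j)<\infty$, we can choose $l_0>0$ with $\sum_{j\ge0}l_j\le1$. Let $\beta$ be the infinite convolution of the uniform densities on the intervals $[0,l_j]$. By \cite[Theorem 1.3.5]{Hor}, it is smooth and
\[
\norm{\beta^{(k)}}_\infty\le\frac{2^k}{l_0\cdots l_k}\le C\Big(\frac{2ka_k}\Lambda\Big)^k,\qquad k\ge1 .
\]
The function $\beta$ is log-concave with support $[0,\sum l_j]$, and $\beta(0)=0$. Hence $\beta'>0$ just to the right of zero, and $\beta$ is a profile. By \eqref{eq:leibniz} and the Leibniz rule,
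\[
\norm{\partial_1^kw_\beta}_\infty\le C(6ka_k/\Lambda)^k .
\]

Write
\[
w_\beta(s)=\mathrm{const}+\sum_{N\ne0,\ |N_2|\le2}\gamma_N\cos(N\cdot s+\alpha_N),\qquad\gamma_N=|\widehat{w_\beta}(N)|,
\]
and let $n(N)$ be the least $n\ge1$ with $na_n\ge|N_1|$. Integrating by parts $n(N)-1$ times gives $\gamma_N\le C(6/\Lambda)^{n(N)-1}$. By \eqref{eq:reg}, only $O(n^2)$ of these frequencies have $n(N)=n$. Our choice of $\Lambda$ therefore gives
\begin{equation}\label{eq:sum}
\Sigma:=\sum_N\gamma_N(e\Gamma)^{n(N)}\le C\sum_nn^22^{-n}<\infty .
\end{equation}

\medskip\noindent
\textbf{Assembly.}
Choose $\kappa>0$ with $\kappa\Sigma\le\frac14$. For each $N$ take the block with parameters $(N,n(N),\alpha_N,\kappa\gamma_N)$. The total mass $\mu_*$ of the blocks is at most $\frac14$, so there is an $x_0$ with
\[
(1-\mu_*)\cos x_0-\tfrac12\mu_*\varepsilon=-\tfrac12 .
\]
On the remaining particles put $\phi=0$, and let $\hat X$ take the values $\pm(x_0-\varepsilon\sin x_0)$ with equal mass. Then $\hat X$ is bounded and \eqref{eq:order} holds.

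On the block of $N$ we have $|\phi|\le|N|/n(N)\le3a_{n(N)}$. By \eqref{eq:reg} and \eqref{eq:sum},
\[
\int|\phi|^k\dd\mu_0\le\kappa\sum_N\gamma_N\Gamma^{n(N)}\big(3a_{n(N)}\big)^k\le(3a_k)^k .
\]
So $\phi_1,\phi_2\in E$, and the centered modes satisfy \eqref{eq:moments}. Summing the contributions to \eqref{eq:gradK} gives $\cM(Y_s)=\kappa w_\beta(s)+\mathrm{const}$. Lemma~\ref{lem:operator} completes the proof. \qed

\end{document}
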